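# Annealed DiL-piKL: Optimal Last-Iterate Rates with Weakly Regularized Types

Claude

*Autonomous unpublished manuscript*

## Abstract

DiL-piKL is a planning algorithm that pulls each player toward a human anchor policy with a randomly drawn strength $\lambda$, called a type. Bakhtin et al. (2022) proved that its last iterate converges in two-player zero-sum games. Their expected KL error is $O(\log T/T)$ for fixed positive types, but their guarantee drops to $O(T^{-1/2})$ when some types are tiny or zero. We show that a slower cooling schedule breaks this barrier. With types equal to zero allowed, every positive type converges at rate $(\log T/T)^{2/3}$, and the unregularized types converge as well. No deterministic, horizon-independent schedule does better, even in the power of the logarithm. For a known horizon, the exponent $2/3$ holds uniformly over arbitrarily small types. For fixed positive types we obtain the optimal rate $1/T$. The upper bounds have exponential tails and game-dependent constants, and hold in zero-sum polymatrix games with any number of players.

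## 1 Introduction

An agent that plays alongside people needs a strong policy that stays close to human conventions. The piKL algorithm (Jacob et al., 2022) balances these goals through a KL penalty toward an imitation policy. Bakhtin et al. (2022) made the penalty coefficient random, and used the resulting algorithm, DiL-piKL, to reach expert level in no-press Diplomacy. Their coefficients range from $10^{-1}$ down to $10^{-4}$, so strongly anchored types play together with almost unregularized ones.

This mixture is where their convergence theorem is weakest. Their bound for every type grows with the population average of $1/\lambda$. Tuning the stepsize to the horizon removes that dependence, at the price of the rate $T^{-1/2}$.

In this work, we determine the best rate that DiL-piKL can attain with a fixed temperature schedule. The table lists the KL error of a fixed positive type after $T$ iterations.

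| Setting | Bakhtin et al. | This work | Lower bound |
|---|---|---|---|
| Positive types, in expectation | $\log T/T$ | $1/T$ | $1/T$ |
| Positive types, stated high-probability bound | $T^{-1/2}$ | $1/T$ | |
| Type $0$ present | $T^{-1/2}$, horizon known | $(\log T/T)^{2/3}$, horizon unknown | $(\log T/T)^{2/3}$ |
| Uniformly over small types, horizon known | $T^{-1/2}$ | $T^{-2/3}\log^{4/3}T$ | |

The main ingredient is a stability property of the equilibrium. The usual analysis charges a temperature $\kappa$ a bias of order $\kappa$. We prove that the KL bias of the anchored types is only $O(\kappa^2\log^2(1/\kappa))$, even in degenerate games. The algorithm can therefore run at a higher temperature, where it amplifies less of the sampling noise.

## 2 Background and Prior work

With one positive type and zero temperature, DiL-piKL is stochastic fictitious play (Fudenberg and Kreps, 1993), whose asymptotic behavior is classical (Benaïm and Hirsch, 1999; Hofbauer and Sandholm, 2002). With exact feedback and fixed regularization, linear convergence is known (Cen et al., 2021; Sokota et al., 2023), and Leonardos et al. (2021) treat zero-sum polymatrix games. These guarantees need positive regularization. Faizal et al. (2024) bound the Nash gap of smoothed best-response dynamics by a quantity of order $\kappa+1/(\kappa T)$, which again gives $T^{-1/2}$.

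For unregularized games with bandit payoffs and observed actions, Hait et al. (2026) and Zhang (2026) obtain a last-iterate duality gap of $\tilde O(T^{-1/2})$ using different algorithms. Muthukumar et al. (2025) show that monotone responses to empirical frequencies cannot combine $O(\sqrt T)$ regret with almost sure convergence to a mixed equilibrium. Cheng et al. (2026) show that non-monotone responses can. We do not require $O(\sqrt T)$ regret.

Several of our tools are borrowed. Vanishing temperatures are studied by Benaïm and Faure (2013), and tracking a path of regularized solutions is the method of iterative regularization (Koshal et al., 2013). Entropic paths were studied by McKelvey and Palfrey (1995) for games and by Cominetti and San Martín (1994) for linear programs. Our potential is a moving-target version of the one used by Bakhtin et al.

### 2.1 Zero-sum polymatrix games

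Players $i=1,\dots,n$ have finite action sets $A_i$ and payoffs $u_i(a)=\sum_{j\ne i}u_{ij}(a_i,a_j)$, with $\sum_i u_i\equiv0$ and $|u_i|\le W$. The case $n=2$ is that of two-player zero-sum games. Define the linear map
$$U(x)_i=\sum_{j\ne i}\sum_{a_j}u_{ij}(\cdot,a_j)\,x_j(a_j).$$
For a mixed profile $x$, this is player $i$'s vector of expected payoffs.

Player $i$ has a full-support anchor $\tau_i$ and a type distribution $\beta_i$ with finite support $\Lambda_i\subset[0,\infty)$. **We assume throughout that each $\Lambda_i$ contains a positive type.** For policies $\pi_{i,\lambda}$, write $\bar\pi_i=\sum_\lambda\beta_i(\lambda)\pi_{i,\lambda}$. The policies form a *Bayes-Nash equilibrium* if each $\pi_{i,\lambda}$ maximizes
$$x\mapsto\langle U(\bar\pi)_i,x\rangle-\lambda\,\mathrm{KL}(x\|\tau_i).$$
All equilibria agree on the positive types (Corollary 1).

### 2.2 DiL-piKL

For a payoff vector $q$ and a temperature $\kappa\ge0$, let
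$$\sigma_{i,\lambda}(q,\kappa)\propto\exp\left\{\frac{q+\lambda\log\tau_i}{\lambda+\kappa}\right\}.$$
When $\lambda+\kappa=0$, this means the uniform distribution on the maximizers of $q$.

The first policies $\pi^1_{i,\lambda}$ are uniform. In iteration $t$, each player independently draws $\lambda\sim\beta_i$ and then $a_i^t\sim\pi^t_{i,\lambda}$. The player observes $u_i^t=u_i(\cdot,a^t_{-i})$ and updates
$$Q_i^t=\frac1t\sum_{s\le t}u_i^s,\qquad \pi^{t+1}_{i,\lambda}=\sigma_{i,\lambda}(Q_i^t,\kappa_t).$$

Bakhtin et al. (2022, Theorem 2 and its full version in their appendix) take $n=2$ and $\kappa_t=1/(\eta t)$. Up to constants, they bound the expected KL error of a type $\lambda>0$ by
$$\frac1{\lambda T}\Big(1+\frac1\eta+\sum_j\mathbb E_{\lambda'\sim\beta_j}\min\Big\{\frac{\log T}{\lambda'},\,\eta T\Big\}\Big).$$
Their high-probability bound adds a term of order $T^{-1/2}$. If some type is zero, no choice of $\eta$ makes the displayed bound smaller than order $T^{-1/2}$.

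## 3 Annealed DiL-piKL

### 3.1 Choosing the temperature

We keep the update rule and change only the temperature. The **annealed schedule** is
$$\kappa_t=\frac1t\sum_{s\le t}\varepsilon_s,\qquad \varepsilon_s=\big(s\log^2(s+2)\big)^{-1/3}.\tag{1}$$
Thus $\kappa_t$ has order $(t\log^2t)^{-1/3}$. The schedule uses no knowledge of the game, the types or the horizon.

### 3.2 Theoretical properties

Let $H$ denote Shannon entropy. Let $\pi^*$ be the equilibrium constructed in Corollary 1, which maximizes $\sum_{i,\lambda}\beta_i(\lambda)H(\pi_{i,\lambda})$ among all equilibria. The error of the positive types after $t$ iterations is
$$\mathrm{Err}_t=\sum_i\sum_{\lambda\in\Lambda_i,\ \lambda>0}\mathrm{KL}(\pi^*_{i,\lambda}\|\pi^{t+1}_{i,\lambda}).$$

**Theorem 1 (Last-iterate convergence).** *Let all players run DiL-piKL. For every $T\ge2$ and $\delta\in(0,1)$, each statement below holds with probability at least $1-\delta$, simultaneously for all $t\in[T,2T]$.*

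*(a) If all types are positive and $\kappa_t=1/(\eta t)$, then*
$$\mathrm{Err}_t\le \frac{C\log(e/\delta)}{T}.$$

*(b) For arbitrary types, under the annealed schedule,*
$$\mathrm{Err}_t\le C\Big(\frac{\log T}{T}\Big)^{2/3}\log\frac e\delta .$$
*Moreover, every player with $0\in\Lambda_i$ satisfies*
$$\|\pi^{t+1}_{i,0}-\pi^*_{i,0}\|_1^2\le C\,\frac{\log^{4/3}T}{T^{1/3}}\log\frac e\delta.$$

*The constant $C$ depends only on the game, the anchors, the type distributions and, in (a), $\eta$.*

Integrating the tails gives the same rates in expectation. Taking $T=2^k$ and $\delta=k^{-2}$, the Borel–Cantelli lemma gives them almost surely with an extra factor $\log\log t$. In particular, under (1) the last iterate of every type converges almost surely.

Part (a) has the order that stochastic approximation predicts, and its proof is short. Part (b) needs the stability property from the introduction. The same property handles types that are small but not zero.

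**Theorem 2 (Uniformity over small types).** *Fix $p>0$ and $0<\lambda_-\le\lambda_+$. Suppose that $\Lambda_i\subset[0,\lambda_+]$ and $\beta_i([\lambda_-,\lambda_+])\ge p$ for all $i$. Run $T\ge2$ iterations at the constant temperature $(T\log T)^{-1/3}$. With probability at least $1-\delta$, every type $\lambda\ge\lambda_-$ of every player satisfies*
$$\mathrm{KL}(\pi^*_{i,\lambda}\|\pi^{T+1}_{i,\lambda})\le C\,T^{-2/3}\log^{4/3}(T/\delta).$$
*Here $C$ depends only on the game, the anchors, $p$ and $\lambda_\pm$.*

Both rates for $\mathrm{Err}_t$ in Theorem 1 are optimal, for every choice of type distributions.

**Theorem 3 (Lower bounds).** *For every pair $\beta_1,\beta_2$ there are an $8\times4$ zero-sum game and anchors such that the following hold for every deterministic sequence $\kappa_t\ge0$.*

*(a) $\limsup_t\,t\,\mathbb E[\mathrm{Err}_t]>0$.*

*(b) If $0\in\Lambda_1$, then $\limsup_t\,(t/\log t)^{2/3}\,\mathbb E[\mathrm{Err}_t]>0$.*

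*(c) If $0\in\Lambda_1$ and $\kappa_t=O(t^{-1/2})$, then $\limsup_t\,\sqrt t\;\mathbb E[\mathrm{Err}_t]>0$.*

Part (c) shows that the change of schedule is necessary. Neither $1/(\eta t)$ with fixed $\eta$ nor the standard Hedge temperature $t^{-1/2}$ can beat $T^{-1/2}$.

## 4 Discussion

The optimal rate of DiL-piKL is $1/T$ when all types are positive and $(\log T/T)^{2/3}$ otherwise. The second rate balances two effects, and both occur in our lower-bound game. An unregularized type that mixes at equilibrium amplifies sampling noise, which costs $1/(\kappa T)$. An unregularized type that is indifferent but plays a pure action creates a bias of $\kappa^2\log^2(1/\kappa)$.

The results have three limitations. First, the constants in Theorems 1 and 2 depend on the conditioning of the game, whereas those of Bakhtin et al. are explicit. For positive types, Corollary 2 gives an explicit high-probability bound of order $\log(T/\delta)/T$. Second, each player needs at least one positive type. Third, Theorem 3 concerns DiL-piKL with a single deterministic schedule. It does not cover schedules that depend on the horizon or on observed play, or other algorithms.

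## References

- A. Bakhtin, D. J. Wu, A. Lerer, J. Gray, A. P. Jacob, G. Farina, A. H. Miller, N. Brown. Mastering the game of no-press Diplomacy via human-regularized reinforcement learning and planning. arXiv:2210.05492, 2022.
- M. Benaïm, M. Faure. Consistency of vanishingly smooth fictitious play. *Math. Oper. Res.*, 2013.
- M. Benaïm, M. Hirsch. Mixed equilibria and dynamical systems arising from fictitious play in perturbed games. *Games Econ. Behav.*, 1999.
- I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
- S. Cen, Y. Wei, Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. *NeurIPS*, 2021.
- Y. Cheng, J. Sun, B. Feng. Last-iterate convergence with optimal regret from action counts alone. arXiv:2612.22793, 2026.
- Y. K. Cheung, G. Piliouras. Vortices instead of equilibria in minmax optimization. *COLT*, 2019.
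- R. Cominetti, J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.*, 1994.
- F. Z. Faizal, A. Ozdaglar, M. J. Wainwright. Finite-sample guarantees for best-response learning dynamics in zero-sum matrix games. arXiv:2407.20128, 2024.
- D. Fudenberg, D. Kreps. Learning mixed equilibria. *Games Econ. Behav.*, 1993.
- S. Hait, P. Li, H. Luo, M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
- J. Hofbauer, W. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica*, 2002.
- A. P. Jacob et al. Modeling strong and human-like gameplay with KL-regularized search. *ICML*, 2022.
- J. Koshal, A. Nedić, U. Shanbhag. Regularized iterative stochastic approximation methods for stochastic variational inequality problems. *IEEE Trans. Automat. Control*, 2013.
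- S. Leonardos, G. Piliouras, K. Spendlove. Exploration-exploitation in multi-agent competition. *NeurIPS*, 2021.
- R. McKelvey, T. Palfrey. Quantal response equilibria for normal form games. *Games Econ. Behav.*, 1995.
- V. Muthukumar, S. Phade, A. Sahai. On the impossibility of convergence of mixed strategies with optimal no-regret learning. *Math. Oper. Res.*, 2025.
- S. Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*, 2023.
- G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 1989.
- M. J. Todd. A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 1990.
- Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.

## A Theoretical Properties of Annealed DiL-piKL

We write $\mathsf A[x]=\sum_i\sum_\lambda\beta_i(\lambda)x_{i,\lambda}$ and drop the indices $i,\lambda$ inside $\mathsf A$. Put $h(\varepsilon)=\mathsf A[1/(\lambda+\varepsilon)]$, so that $h(\varepsilon)\le n/\varepsilon$. The Euclidean norm is $|\cdot|$.

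Fix $p$ and $\lambda_\pm$ as in Theorem 2, and call a type *anchored* if $\lambda\ge\lambda_-$. For Theorem 1, take $\lambda_-$ to be the smallest positive type. Constants $c,C>0$ may change from line to line. We call them *uniform* if they depend only on the game, the anchors, $p$ and $\lambda_\pm$.

We start with three elementary facts.

**Skew-symmetry.** Let $V=\{v:\sum_av_i(a)=0\text{ for all }i\}$, and let $\Pi$ be the orthogonal projection onto $V$, also applied blockwise. The form $\langle x,U(x)\rangle$ vanishes on mixed profiles. Differentiating twice at the uniform profile gives $\langle v,U(v)\rangle=0$ on $V$. Hence $J=\Pi U|_V$ is skew-symmetric. Let $\mathcal R$ be its range. Each $w\in\mathcal R$ equals $Jg$ for some $g$ with $|g|\le C|w|$, so
$$|\langle w,v\rangle|=|\langle g,Jv\rangle|\le C\,|w|\,|Jv|\qquad(w\in\mathcal R,\ v\in V).\tag{2}$$

**The Gibbs identity.** If $\lambda+\kappa>0$, then $\sigma(q,\kappa)$ maximizes $\langle q,x\rangle-\lambda\mathrm{KL}(x\|\tau)+\kappa H(x)$. Any policy $x$ falls short of the maximum by exactly $(\lambda+\kappa)\mathrm{KL}(x\|\sigma(q,\kappa))$.

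**Anchored types.** Let $x=\sigma(q,\kappa)$ and $\tilde x=\sigma(\tilde q,\tilde\kappa)$ for an anchored type, with $\|q\|_\infty,\|\tilde q\|_\infty\le2W$. Their entries are at least a uniform $c$. Therefore both KL divergences between them are within uniform factors of $\|x-\tilde x\|_1^2$. If $\kappa,\tilde\kappa\le1$, the identity $\Pi q=(\lambda+\kappa)\Pi\log x-\lambda\Pi\log\tau$ gives, with uniform $C$,
$$\|x-\tilde x\|_1\le C\big(|\Pi(q-\tilde q)|+|\kappa-\tilde\kappa|\big),\qquad |\Pi(q-\tilde q)|\le C\big(\|x-\tilde x\|_1+|\kappa-\tilde\kappa|\big).\tag{3}$$

### A.1 Stability of the equilibrium

Throughout this subsection, primes denote derivatives in $\varepsilon$, and $L=\log(e/\varepsilon)$.

**Lemma 1.** *For each $\varepsilon>0$ there is a unique family $\nu=\nu(\varepsilon)$ with $\nu_{i,\lambda}=\sigma_{i,\lambda}(U(\bar\nu)_i,\varepsilon)$. It is smooth in $\varepsilon$. With $q(\varepsilon)=\Pi U(\bar\nu)$ and $\Sigma_x=\operatorname{diag}(x)-xx^\top$,*
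$$\nu'_{i,\lambda}=\frac{\Sigma_{\nu_{i,\lambda}}(q_i'-\log\nu_{i,\lambda})}{\lambda+\varepsilon},\qquad q'=J\bar\nu',\qquad\langle q',\bar\nu'\rangle=0.\tag{4}$$

*Proof.* Brouwer's theorem gives existence. Two solutions $\nu,\zeta$ satisfy
$$\mathsf A[(\lambda+\varepsilon)\langle\log\nu-\log\zeta,\nu-\zeta\rangle]=\langle U(\bar\nu-\bar\zeta),\bar\nu-\bar\zeta\rangle=0,$$
so they coincide.

The equation $q-\Pi U(\bar\sigma(q,\varepsilon))=0$ on $V$ has Jacobian $I-JK$, where $K$ has blocks $\sum_\lambda\beta_i(\lambda)\Sigma_{\nu_{i,\lambda}}/(\lambda+\varepsilon)$ and is positive definite on $V$. If $v=JKv$, then $\langle Kv,v\rangle=0$, so $v=0$. The implicit function theorem gives smoothness. Differentiation and skew-symmetry give (4). ∎

The next lemma uses the following published result.

**Theorem (Stewart, 1989; Todd, 1990).** *If a real matrix $X$ has full column rank, then $\|(X^\top\Omega X)^{-1}X^\top\Omega\|$ is bounded as $\Omega$ ranges over all diagonal matrices with positive diagonal.*

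**Lemma 2.** *For $\varepsilon\in(0,1]$, we have $|q'|\le CL$ with uniform $C$.*

*Proof.* If $J=0$ then $q'=0$, so assume $J\neq0$. Let $e=(i,a,\tilde a)$ range over pairs of distinct actions of one player, each pair listed once. Let $d_e\in V$ be the difference of the two coordinate vectors. Define $\omega_e$ and $\ell_e$ by
$$\omega_e=\sum_\lambda\beta_i(\lambda)\frac{\nu_{i,\lambda}(a)\nu_{i,\lambda}(\tilde a)}{\lambda+\varepsilon},\qquad 
\omega_e\ell_e=\sum_\lambda\beta_i(\lambda)\frac{\nu_{i,\lambda}(a)\nu_{i,\lambda}(\tilde a)}{\lambda+\varepsilon}\log\frac{\nu_{i,\lambda}(a)}{\nu_{i,\lambda}(\tilde a)}.$$
For a policy $x$ of player $i$, the matrix $\Sigma_x$ is the sum of $x(a)x(\tilde a)d_ed_e^\top$ over that player's pairs. So (4) becomes
$$\bar\nu'=\sum_e\omega_e\big(\langle d_e,q'\rangle-\ell_e\big)d_e.\tag{5}$$

The anchored types give $\omega_e\ge c$. To bound $\ell_e$, consider a type whose log-ratio has absolute value $r>L$. Its two probabilities have product at most $e^{-r}$, and $re^{-r}\le Le^{-L}\le\varepsilon L$. Such types contribute at most $L$ to $\omega_e|\ell_e|$ in total, and the others at most $L\omega_e$. Hence $|\ell_e|\le CL$.

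Let $w$ minimize $\sum_e\omega_e(\langle d_e,w\rangle-\ell_e)^2$ over $\mathcal R$. The map $w\mapsto(\langle d_e,w\rangle)_e$ is injective on $\mathcal R$. The Stewart–Todd theorem therefore gives $|w|\le CL$, regardless of the weights.

Now put $v=q'-w\in\mathcal R$. Using the normal equations for $w$ with (5), then (4), then (2),
$$c|v|^2\le\sum_e\omega_e\langle d_e,v\rangle^2=\langle\bar\nu',v\rangle=-\langle\bar\nu',w\rangle\le C|w|\,|q'|.$$
Either $|q'|\le2|w|$, or $|v|\ge|q'|/2$ and the display applies. In both cases $|q'|\le C|w|\le CL$. ∎

**Lemma 3.** *Let $\mathcal H(\varepsilon)=\mathsf A[H(\nu(\varepsilon))]$. For $\varepsilon\in(0,1]$,*
$$\mathcal H'=\mathsf A\Big[(\lambda+\varepsilon)\sum_a\frac{\nu'(a)^2}{\nu(a)}\Big]\le CL^2,$$
*where $C$ may depend on the type distributions.*

*Proof.* Since $\langle q',\bar\nu'\rangle=0$, we have $\mathcal H'=\mathsf A[\langle q'-\log\nu,\nu'\rangle]$. The formula for $\nu'$ in (4) then gives the equality. By continuity, it suffices to prove the bound for small $\varepsilon$.

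We claim that there is $w\in\mathcal R$ with
$$|w|\le CL,\qquad\mathsf A\Big[\frac{\operatorname{Var}_\nu(w-\log\nu)}{\lambda+\varepsilon}\Big]\le CL^2.\tag{6}$$
For positive types, $\log\nu$ is bounded, so their contribution to the second bound is controlled by the first. If there are no zero types, take $w=0$.

Otherwise, for each player with $0\in\Lambda_i$, let $I_i=\{a:\nu_{i,0}(a)\ge\varepsilon\}$. This set is nonempty for small $\varepsilon$. Let $\Delta$ be the linear map that lists the differences $v_i(a)-v_i(\tilde a)$ for these players and all $a,\tilde a\in I_i$. Since $\nu_{i,0}\propto e^{q_i/\varepsilon}$, we have $|\Delta q(\varepsilon)|\le C\varepsilon L$.

The point $\Delta q(\varepsilon)$ lies in the affine space $\Delta(q(1)+\mathcal R)$. There are only finitely many possible maps $\Delta$. Those whose affine space misses the origin therefore miss it by a distance bounded below. For small $\varepsilon$ our space must thus contain the origin, so it equals $\Delta\mathcal R$. Taking a preimage of minimal norm gives $w\in\mathcal R$ with $\Delta w=\Delta q(\varepsilon)/\varepsilon$ and $|w|\le CL$.

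On $I_i$, the function $w_i-\log\nu_{i,0}$ equals a constant of size at most $CL$. Its variance is therefore at most
$$\sum_{a\notin I_i}\nu_{i,0}(a)\Big(CL+\log\frac1{\nu_{i,0}(a)}\Big)^2\le C\varepsilon L^2.$$
This proves (6).

Finally, by Cauchy–Schwarz, (6), (2) and Lemma 2,
$$\mathcal H'=\mathsf A[\langle w-\log\nu,\nu'\rangle]-\langle w,\bar\nu'\rangle\le CL\sqrt{\mathcal H'}+CL^2,$$
which implies $\mathcal H'\le CL^2$. ∎

**Corollary 1.** *As $\varepsilon\downarrow0$, $\nu(\varepsilon)$ converges to an equilibrium $\pi^*$ that maximizes $\mathsf A[H]$ among equilibria. All equilibria agree with $\pi^*$ on positive types. For $\varepsilon\in(0,1]$,*
$$\|\nu_{i,\lambda}(\varepsilon)-\pi^*_{i,\lambda}\|_1\le\begin{cases}C\varepsilon L,&\lambda\text{ anchored},\\ C\sqrt\varepsilon\,L,&\lambda=0,\end{cases}\tag{7}$$
*and the constant in the first case is uniform.*

*Proof.* Lemma 3 and Cauchy–Schwarz give $\|\nu'_{i,\lambda}\|_1\le CL/\sqrt\varepsilon$. This is integrable at zero, which proves convergence and the second case of (7). Integrating Lemma 2 and applying (3) proves the first case. The best-response inequalities pass to the limit, so $\pi^*$ is an equilibrium.

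Let $\pi$ be any equilibrium. Add the best-response inequalities of $\pi$ and $\nu(\varepsilon)$, each tested against the other, and apply $\mathsf A$. The anchor penalties cancel, and so do the payoff terms, by skew-symmetry. What remains is $\varepsilon(\mathcal H(\varepsilon)-\mathsf A[H(\pi)])\ge0$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ proves maximality.

The same addition for $\pi$ and $\pi^*$ shows that their nonnegative best-response shortfalls sum to zero. By the Gibbs identity, they agree on positive types. ∎

### A.2 Potential analysis

Consider schedules of the form
$$t\kappa_t=\theta+\varepsilon_1+\dots+\varepsilon_t,\qquad\theta\ge0,\quad1\ge\varepsilon_1\ge\varepsilon_2\ge\dots\ge0,$$
with $\lambda+\varepsilon_t>0$ for all types and all $t$. This covers the three schedules in Theorems 1 and 2. Put $\nu^t=\nu(\varepsilon_t)$, where $\nu(0)=\pi^*$. For each player and type, define
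$$f_t(x)=\langle u_i^t,x\rangle-\lambda\mathrm{KL}(x\|\tau_i)+\varepsilon_tH(x),\qquad F_t=\theta H+\sum_{s\le t}f_s,\qquad \mu_t=\theta+\sum_{s\le t}(\lambda+\varepsilon_s).$$
By the Gibbs identity, $F_t(\pi^{t+1})-F_t(x)=\mu_t\mathrm{KL}(x\|\pi^{t+1})$ for all $t\ge0$. Our potential is
$$\Psi_t=\mathsf A\big[\mu_t\,\mathrm{KL}(\nu^{t+1}\|\pi^{t+1})\big].$$
Its increments involve a dissipation term, a noise term and a term for the motion of the target:
$$G_t=\mathsf A[(\lambda+\varepsilon_t)\mathrm{KL}(\pi^t\|\nu^t)],\quad M_t=\langle u^t-U(\bar\pi^t),\bar\pi^t-\bar\nu^t\rangle,\quad P_t=\mathsf A[F_t(\nu^t)-F_t(\nu^{t+1})].$$
Let $B=W+\lambda_+\max_i\|\log\tau_i\|_\infty$, and let $\mathbb E_{t}$ denote expectation given the first $t$ iterations.

**Proposition 1.** *For all $t\ge1$,*
$$\Psi_t\le\Psi_{t-1}+M_t-G_t+P_t+\frac{2B^2h(\varepsilon_t)}t.\tag{8}$$
*Moreover, $\mathbb E_{t-1}\,e^{\gamma(M_t-G_t/2)}\le1$ whenever $0\le\gamma\le1/(2W^2h(\varepsilon_t))$.*

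*Proof.* Writing both potentials as differences of values of $F$ gives
$$\Psi_t-\Psi_{t-1}=P_t+\mathsf A[f_t(\pi^t)-f_t(\nu^t)]+\mathsf A[\mu_t\mathrm{KL}(\pi^t\|\pi^{t+1})].$$
By the Gibbs identity for $\nu^t$, the middle term equals $\langle u^t-U(\bar\nu^t),\bar\pi^t-\bar\nu^t\rangle-G_t$. By skew-symmetry, this is $M_t-G_t$.

For the last term, put $v^s=u_i^s+\lambda\log\tau_i$, so that $\|v^s\|_\infty\le B$. Up to an additive constant,
$$\log\pi^{t+1}-\log\pi^t=\frac1{\mu_t}\Big(v^t-\frac{\lambda+\varepsilon_t}{\mu_{t-1}}\sum_{s<t}v^s\Big),$$
where the second summand is absent for $t=1$. Since $\mu_{t-1}\ge(t-1)(\lambda+\varepsilon_t)$, the right side has sup norm at most $2B/\mu_t$. Hoeffding's lemma gives $\mathrm{KL}(\pi^t\|\pi^{t+1})\le2B^2/\mu_t^2$. Together with $\mu_t\ge t(\lambda+\varepsilon_t)$, this proves (8).

The variable $M_t$ is the conditional centering of $\langle u^t,\bar\pi^t-\bar\nu^t\rangle$. By Cauchy–Schwarz and Pinsker's inequality, the latter has absolute value at most
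$$W\mathsf A[\|\pi^t-\nu^t\|_1]\le W\sqrt{2h(\varepsilon_t)G_t}.$$
Since $G_t$ is determined by the first $t-1$ iterations, Hoeffding's lemma gives $\mathbb E_{t-1}e^{\gamma M_t}\le e^{\gamma^2W^2h(\varepsilon_t)G_t}\le e^{\gamma G_t/2}$. ∎

The sequence $h(\varepsilon_t)$ is nondecreasing. By Ville's inequality for nonnegative supermartingales, for any $T_0<T_1$, with probability at least $1-\delta$,
$$\max_{T_0\le t\le T_1}\sum_{T_0<s\le t}\Big(M_s-\frac{G_s}2\Big)\le2W^2h(\varepsilon_{T_1})\log\frac1\delta.\tag{9}$$

**Corollary 2.** *If $\varepsilon_t\equiv\varepsilon$, then with probability at least $1-\delta$,*
$$\mathsf A\big[(\lambda+\varepsilon)\mathrm{KL}(\nu(\varepsilon)\|\pi^{T+1})\big]\le\frac1T\Big(\theta\sum_i\log|A_i|+2B^2h(\varepsilon)\log\frac{eT}\delta\Big).$$

*Proof.* Here $P_t=0$ and $\Psi_0\le\theta\sum_i\log|A_i|$. Sum (8), apply (9), and use $\mu_T\ge T(\lambda+\varepsilon)$. ∎

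The case $\varepsilon=0$, $\theta=1/\eta$ is the schedule of Bakhtin et al.

### A.3 Last-iterate convergence

**Proof of Theorem 1(a).** Take $\varepsilon_t=0$ and $\theta=1/\eta$, so that $\nu^t=\pi^*$ and $P_t=0$. All types are anchored, so the two KL divergences are comparable. Since $\mu_{t-1}\le Ct$, there is $c\in(0,1)$ with $G_t/2\ge c\Psi_{t-1}/t$. Then (8) gives
$$\Psi_t\le(1-c/t)\Psi_{t-1}+(M_t-G_t/2)+C/t.$$
Let $\gamma=1/(2W^2h(0))$ and $g_t=\log\mathbb Ee^{\gamma\Psi_t}$. Proposition 1 and Jensen's inequality yield
$$g_t\le(1-c/t)g_{t-1}+\gamma C/t.$$
By induction, $g_t\le\max\{g_0,\gamma C/c\}$.

Markov's inequality now gives $\Psi_T\le C\log(e/\delta)$ with probability at least $1-\delta/2$. Sum (8) from time $T$ onward and apply (9) on $[T,2T]$ with $\delta/2$. This extends the bound to all $t\in[T,2T]$. Finally, $\mathrm{Err}_t\le C\Psi_t/t$. ∎

**Proof of Theorem 1(b).** Take $\theta=0$ and $\varepsilon_t$ as in (1). Put $L_t=\log(t+2)$ and $r_t=(L_t/t)^{1/3}$. The sequence $\varepsilon_t$ decreases, while $t^{2/3}\varepsilon_t$ increases. Hence
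$$r_t=\varepsilon_tL_t,\qquad r_t^2=\frac1{t\varepsilon_t},\qquad\varepsilon_t\le\kappa_t\le3\varepsilon_t,\qquad t(\varepsilon_t-\varepsilon_{t+1})\le\varepsilon_t.\tag{10}$$

We first bound $P_t$. The first-order conditions for $\nu(\varepsilon)$ give
$$P_t=\int_{\varepsilon_{t+1}}^{\varepsilon_t}\frac d{d\varepsilon}\mathsf A[F_t(\nu(\varepsilon))]\,d\varepsilon
=t\int_{\varepsilon_{t+1}}^{\varepsilon_t}\Big(\langle\Pi Q^t-q(\varepsilon),\bar\nu'(\varepsilon)\rangle+(\kappa_t-\varepsilon)\mathcal H'(\varepsilon)\Big)d\varepsilon.$$
The vector $Q^t$ is $U$ applied to the empirical action frequencies, so $\Pi Q^t-q(\varepsilon)\in\mathcal R$. By (2) and Lemmas 2 and 3, the integrand is at most
$$CL_t\,|\Pi Q^t-q(\varepsilon)|+C\varepsilon_tL_t^2.$$

For $t\ge2$, apply (3) and Pinsker's inequality to one anchored type of each player. This gives $|\Pi Q^{t-1}-q(\varepsilon_t)|\le C(\sqrt{G_t}+\varepsilon_t)$. We also have $|Q^t-Q^{t-1}|\le C/t$, and Lemma 2 gives $|q(\varepsilon)-q(\varepsilon_t)|\le Cr_t$ on the interval of integration. Therefore
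$$|\Pi Q^t-q(\varepsilon)|\le C(\sqrt{G_t}+r_t).$$
This also holds for $t=1$, by boundedness. Using (10),
$$P_t\le Cr_t\sqrt{G_t}+Cr_t^2\le G_t/2+Cr_t^2.$$

Since $h(\varepsilon_t)/t\le nr_t^2$, inequality (8) becomes
$$\Psi_t\le\Psi_{t-1}+(M_t-G_t/2)+Cr_t^2.$$
We have $\Psi_0=0$, and both $\sum_{t\le2T}r_t^2$ and $h(\varepsilon_{2T})$ are at most $CTr_T^2$. By (9), with probability at least $1-\delta$,
$$\max_{t\le2T}\Psi_t\le CTr_T^2\log(e/\delta).$$

Work on this event and let $t\in[T,2T]$. A positive type has $\mu_t\ge\lambda T$. Pinsker's inequality and (7) then give $\|\pi^{t+1}-\pi^*\|_1^2\le Cr_T^2\log(e/\delta)$, and the KL divergence is comparable to this squared distance.

A zero type has $\mu_t\ge t\varepsilon_t=r_t^{-2}$. Pinsker's inequality and (7) give
$$\|\pi^{t+1}-\pi^*\|_1^2\le CTr_T^4\log(e/\delta)+C\varepsilon_TL_T^2.$$
Both $Tr_T^4$ and $\varepsilon_TL_T^2$ equal $T^{-1/3}L_T^{4/3}$. ∎

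**Proof of Theorem 2.** Apply Corollary 2 with $\theta=0$ and $\varepsilon=\kappa=(T\log T)^{-1/3}$. Each player's anchored types have mass at least $p$. By (3) with equal temperatures, the left side of Corollary 2 is therefore at least $c|\Pi Q^T-q(\kappa)|^2$. Using (3) again, together with (7), every anchored type satisfies
$$\mathrm{KL}(\pi^*\|\pi^{T+1})\le C\Big(\frac{\log(eT/\delta)}{\kappa T}+\kappa^2\log^2\frac e\kappa\Big).$$
All constants used here are uniform. Substituting the value of $\kappa$ proves the claim. ∎

## B Lower Bounds

### B.1 The game

Let $z=\beta_1(0)\in[0,1)$ and $m=\sum_\lambda\beta_2(\lambda)\tanh(3/\lambda)$, with the convention $\tanh(v/0)=\operatorname{sign}v$. For $b\in\{0,z\}$, let $\Gamma_b$ be the game with actions $a_1,a_2\in\{\pm1\}$, uniform anchors, and payoffs
$$u_1=-u_2=(a_1-b)(a_2-m)-3a_2.$$
It has the following equilibrium:

- Type $\lambda$ of Player 2 has mean action $\tanh(3/\lambda)$.
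- The positive types of Player 1 play uniformly.
- The zero type of Player 1, if present, has mean action $b/z\in\{0,1\}$.

Indeed, the population means are $b$ and $m$. So Player 1 is indifferent, and Player 2 faces the payoff $3a_2$.

In the full game, $\Gamma_0$ and $\Gamma_z$ are played side by side and their payoffs are added. Player 1 also picks a bit that does not affect payoffs and has anchor $(2/3,1/3)$. Anchors are products over the coordinates. The policy of each type is then a product as well, and the play in each component has the law of DiL-piKL on that component. The product of the equilibria above, with the anchor played on the bit, is an equilibrium of the full game. By Corollary 1 it agrees with $\pi^*$ on positive types.

In either component, put
$$X_t=\sum_{s\le t}(a_1^s-b),\qquad Y_t=\sum_{s\le t}(a_2^s-m),\qquad x_t=X_t/t,\qquad y_t=Y_t/t.$$
Note that $|x_t|,|y_t|\le2$. The next increments of $X$ and $Y$ are conditionally independent, with respective means
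$$\phi_t=\sum_\lambda\beta_1(\lambda)\tanh\frac{y_t}{\lambda+\kappa_t}-b,\qquad\psi_t=\sum_\lambda\beta_2(\lambda)\tanh\frac{3-x_t}{\lambda+\kappa_t}-m.\tag{11}$$
We have $|\psi_t|\le C(|x_t|+\kappa_t)$. For positive types this is Lipschitz continuity. For the zero type it follows from $3-x_t\ge1$ and $1-\tanh(1/\kappa)\le\kappa$.

### B.2 No schedule suppresses the sampling noise

The next proof uses the entropy-increment method for random walks (Benjamini et al., 2015). Its injectivity step is a discrete counterpart of the volume expansion found by Cheung and Piliouras (2019). It is also related to the incoming-mass identity for count dynamics in Cheng et al. (2026).

**Lemma 4.** *There is $\alpha>0$ such that the following holds in $\Gamma_0$ for every deterministic schedule. Call a time $t$ spread if $\mathbb P(|Y_t|>\alpha\sqrt t)\ge1/2$. For infinitely many $T$, at least half of the times in $[T,2T)$ are spread.*

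*Proof.* Player 2 has a positive type, so each of that player's actions always has probability at least some $p_0\in(0,1/2)$ that does not depend on the schedule. Set $\alpha=p_0/8$.

Generate the step from $Z_t=(X_t,Y_t)$ to $Z_{t+1}$ using fresh independent uniform variables $\xi=(\xi_1,\xi_2)$. Player $i$ plays $+1$ when $\xi_i$ is at most the probability of that action. For fixed $\xi$, by (11), $a_1$ is a nondecreasing function of $Y_t$ and $a_2$ is a nonincreasing function of $X_t$.

For fixed $\xi$, this step is injective. Suppose that $(X,Y)$ and $(\tilde X,\tilde Y)$ have the same image. If $Y>\tilde Y$, then $a_2<\tilde a_2$, hence $X>\tilde X$, hence $a_1<\tilde a_1$, hence $Y<\tilde Y$, a contradiction. By symmetry $Y=\tilde Y$. Then $a_1=\tilde a_1$ and $X=\tilde X$.

It follows that $H(Z_{t+1}\mid\xi)=H(Z_t)$. The entropy increment is therefore a mutual information:
$$\iota_t:=H(Z_{t+1})-H(Z_t)=I(\xi;Z_{t+1})\ge0.$$

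Suppose that $t$ is not spread and that $R=\alpha\sqrt t\ge2$. Let $\chi=\mathbf 1\{\xi_2\le p_0\}-\mathbf 1\{\xi_2>1-p_0\}$. It has mean zero, and $a_2=\chi$ whenever $\chi\neq0$. Let $g(v)$ be $v/(R+2)$ clipped to $[-1,1]$. Pinsker's inequality, applied to the joint law of $(\xi,Z_{t+1})$ and the product of its marginals, gives
$$\sqrt{2\iota_t}\ge\mathbb E[\chi\,g(Y_{t+1})]=p_0\,\mathbb E[g(Y_t+1-m)-g(Y_t-1-m)]\ge\frac{2p_0}{R+2}\,\mathbb P(|Y_t|\le R)\ge\frac{p_0}{2R}.$$
Thus $\iota_t\ge8/t$.

If the lemma failed, the entropy would increase by at least $2$ over every sufficiently late block $[2^k,2^{k+1})$. But $Z_t$ takes at most $(t+1)^2$ values, so $H(Z_{2^k})\le2k\log2+O(1)$. Since $2\log2<2$, this is a contradiction. ∎

### B.3 Proof of Theorem 3

Let $\rho_t$ be $t^{-1/2}$, $(\log t/t)^{1/3}$ or $t^{-1/4}$ in parts (a), (b) and (c), respectively. Suppose for contradiction that $\mathbb E[\mathrm{Err}_t]=o(\rho_t^2)$.

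A positive type $\lambda$ of Player 1 plays the bit with log-odds $\frac{\lambda}{\lambda+\kappa_t}\log2$, whereas its equilibrium log-odds are $\log2$. Pinsker's inequality therefore gives $\kappa_t=o(\rho_t)$. Next apply Pinsker's inequality to the other coordinates, for one positive type of each player. Since $\tanh$ is bi-Lipschitz on bounded intervals, in both components
$$\mathbb Ex_t^2+\mathbb Ey_t^2+\mathbb E\psi_t^2=o(\rho_t^2).\tag{12}$$

*Part (a).* At spread times, $\mathbb Ey_t^2\ge\alpha^2/(2t)$ in $\Gamma_0$. This contradicts (12).

*The cost of a low temperature.* In the remaining parts, $z>0$ and $t\rho_t^2\to\infty$. In $\Gamma_0$, conditional independence gives
$$\mathbb E[X_{t+1}Y_{t+1}-X_tY_t]=\mathbb E[Y_t\phi_t+X_t\psi_t+\phi_t\psi_t].$$
Sum over $t\in[T,2T)$. By (12) and Cauchy–Schwarz, the two boundary terms and the sum of the $\mathbb E[X_t\psi_t]$ are $o(T^2\rho_T^2)$. The sum of the $\mathbb E[\phi_t\psi_t]$ is $O(T)$. Hence
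$$\sum_{T\le t<2T}\mathbb E[Y_t\phi_t]=o(T^2\rho_T^2).\tag{13}$$
On the other hand, (11) gives $Y_t\phi_t\ge z|Y_t|\tanh\big(|Y_t|/(t\kappa_t)\big)\ge0$. So at every spread time,
$$\mathbb E[Y_t\phi_t]\ge c\min\{\sqrt t,\,1/\kappa_t\}.\tag{14}$$

*Part (c).* If $\kappa_t=O(t^{-1/2})$, Lemma 4 and (14) make the sum in (13) at least $cT^{3/2}=cT^2\rho_T^2$ for infinitely many $T$. This is a contradiction.

*Part (b).* Call $t\in[T,2T)$ *hot* if $\kappa_t\ge\rho_T/\log T$. We use $\Gamma_z$ to show that few times are hot. In that component, (11) and the inequality $1-\tanh v\ge e^{-2|v|}$ give
$$\phi_t\le C|y_t|-z\,e^{-2|y_t|/\kappa_t}\ \text{ at hot times},\qquad\phi_t\le C|y_t|\ \text{ at all times}.$$
By Jensen's inequality and (12), uniformly over hot times,
$$\mathbb Ee^{-2|y_t|/\kappa_t}\ge e^{-2\mathbb E|y_t|/\kappa_t}\ge T^{-o(1)}.$$
Also by (12), both $\sum_{T\le t<2T}\mathbb E\phi_t=\mathbb E[X_{2T}-X_T]$ and $\sum_{T\le t<2T}\mathbb E|y_t|$ are $o(T\rho_T)$ in absolute value. The number of hot times is therefore at most $T^{1+o(1)}\rho_T=o(T)$.

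By Lemma 4, for infinitely many $T$, at least $T/4$ times in $[T,2T)$ are spread and not hot. By (14), for large $T$ each of them contributes at least
$$c\min\Big\{\sqrt T,\ \frac{\log T}{\rho_T}\Big\}=c\,T\rho_T^2$$
to the sum in (13). That sum is then at least $cT^2\rho_T^2/4$, a contradiction. ∎
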